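# An elementary proof of the Sobolev convergence of empirical Bernstein copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Bernstein estimator of degree $m\le n$ of an arbitrary bivariate copula, based on $n$ i.i.d. observations with continuous marginals. Saekow and Tasena showed that its Sobolev $L^p$ error, $1\le p<\infty$, is at most of the order of the Bernstein approximation error plus $(m\ln\ln n/n)^{1/(4p)}$, almost surely and in mean. We give a short self-contained proof which needs no uniform limit theorem for empirical processes. Its only probabilistic tool is Hoeffding's maximal inequality for coin tossing. A single inequality gives both rates, with exponent $1/(3p)$.

**Mathematics Subject Classification (2020).** 62H12, 62H20, 41A36

**Keywords.** Bernstein estimator, empirical copula, Sobolev convergence, elementary proof

## 1. Introduction

By Sklar's Theorem, the dependence between two continuous random variables is described by a unique copula $C$. Measures of complete dependence, such as those of Trutschnig [15] and of Dette et al. [2], are integrals involving a partial derivative of $C$. To estimate them, one needs a copula estimator whose derivative converges.

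Saekow and Tasena [11, Theorem 3.2] proved that the empirical Bernstein copula $C_{m,n}$ is such an estimator. For every copula $C$ and every $1\le p<\infty$,

$$
\|C_{m,n}-C\|_p=O\left(\|B_m(C)-C\|_p+\Big(\frac{m\ln\ln n}{n}\Big)^{1/(4p)}\right)\tag{1.1}
$$

almost surely and in mean, as $m,n\to\infty$ with $m\le n$. Consequently, the error tends to zero if $m=o(n/\ln\ln n)$. The condition $m\le n$ is used in their proof although it is not displayed in their statement. It cannot simply be dropped (Remark 3.6).

Their proof bounds the stochastic error by the uniform distance between the empirical copula and $C$. This distance is controlled by [5, Lemma 1], which rests on Kiefer's law of the iterated logarithm for bivariate empirical distribution functions [7]. The rate in mean needs a further lemma, whose passage from an almost sure bound to an expectation requires uniform integrability. The convergence of $B_m(C)$ is imported from Taylor [14].

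Related estimators have been studied under other hypotheses. Junker et al. [6] prove Sobolev consistency of empirical checkerboard copulas. Schärer and Trutschnig [12] prove uniform convergence of the derivative of the Bernstein estimator when $C$ has a continuous Markov kernel and $m=\lfloor n^s\rfloor$, $0<s<1/2$. They also rely on [5, Lemma 1]. Ansari and Wiesel [1] obtain a rate in mean for the checkerboard estimator when the kernel is Lipschitz.

In this work, we show that the uniform distance is not needed. The Sobolev $L^1$-norm of a Bernstein polynomial is bounded by the $\ell^4$-norm of its coefficients. For the stochastic error, this sum can be compared with one integral over the unit square, the same for all degrees $m$. By Fubini's theorem, it then suffices to study the sample at one point at a time, where it is a sequence of coin tosses. Kiefer's theorem, the empirical quantile functions and the separate lemma for the mean all disappear. We obtain the exponent $1/(3p)$, which implies (1.1). The calculation in [11] would give $1/(2p)$ from Kiefer's theorem, and we do not recover that unstated almost sure exponent.

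The individual devices have precedents. Inequality (3.1) below is the Cramér–Rao inequality for the binomial family, and [11] uses a sup-norm version of it. Inequality (3.5) is a pointwise form of the rank reduction in [5, 11]. Moments of the supremum in the scalar law of the iterated logarithm go back to Siegmund [13]; see [10] for their use in Banach lattices. Our treatment of $B_m(C)$ condenses the argument of [14, Theorem 3]; see also [8, 9]. Our contribution is the $\ell^4$ route to (1.1) which joins these devices.

Section 2 fixes the notation and lists the textbook facts that we use. Section 3 contains the proof and its consequences.

## 2. Basic concepts and notation

Let $\mathbb I=[0,1]$. The letter $c$ denotes an absolute constant which may change from line to line. For $1\le p<\infty$, the (modified) Sobolev norm is

$$
\|A\|_p=\Big(\iint_{\mathbb I^2}|\partial_uA|^p\,du\,dv\Big)^{1/p}.
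$$

A copula is a distribution function on $\mathbb I^2$ with uniform marginals. It is nondecreasing and $1$-Lipschitz in each variable. By Rademacher's theorem, it is therefore totally differentiable at almost every point.

Let $(X_k,Y_k)$, $k\ge1$, be i.i.d. with continuous marginal distribution functions $F,G$ and copula $C$. The pairs $(U_k,V_k)=(F(X_k),G(Y_k))$ have distribution function $C$. Almost surely they have no ties and the same ranks as the original sample, and we work on this event. Let $I_u$ be the set of indices of the $[nu]$ smallest among $U_1,\dots,U_n$, and define $J_v$ from $V_1,\dots,V_n$ in the same way. The empirical copula is

$$
C_n(u,v)=\tfrac1n\,\#(I_u\cap J_v).
$$

Here $[\,\cdot\,]$ is either the ceiling or the floor function. These choices correspond to the two formulas for $C_n$ in [11], and our proof covers both.

Put $P_{i,m}(u)=\binom mi u^i(1-u)^{m-i}$. For any $A:\mathbb I^2\to\mathbb R$, let

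$$
B_m(A)(u,v)=\sum_{i,j=0}^m A\big(\tfrac im,\tfrac jm\big)P_{i,m}(u)P_{j,m}(v).
$$

The empirical Bernstein copula is $C_{m,n}=B_m(C_n)$. The operator $B_m$ is linear and fixes affine functions, and

$$
\partial_uB_m(A)(u,v)=m\sum_{i=0}^{m-1}\sum_{j=0}^m\Big(A\big(\tfrac{i+1}m,\tfrac jm\big)-A\big(\tfrac im,\tfrac jm\big)\Big)P_{i,m-1}(u)P_{j,m}(v).\tag{2.1}
$$

We use the following elementary formulas, for $0<u<1$:

$$
P_{i,m}'(u)=\frac{i-mu}{u(1-u)}P_{i,m}(u),\qquad \int_{\mathbb I}P_{i,m}=\frac1{m+1},\tag{2.2}
$$

$$
\sum_{i=0}^m(i-mu)^2P_{i,m}(u)=mu(1-u),\qquad \sum_{i=0}^m(i-mu)^4P_{i,m}(u)\le\frac{3m^2}{16}+\frac m4\le\frac{m^2}2.\tag{2.3}
$$

**Hoeffding's maximal inequality** [4, Section 2]. *If $S_n$ is the centered number of successes in the first $n$ of a sequence of i.i.d. Bernoulli trials, then for $a>0$ and $N\ge1$,*

$$
\mathbb P\Big(\max_{n\le N}|S_n|\ge a\Big)\le2e^{-2a^2/N}.
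$$

This is Doob's inequality [3] applied to $e^{\lambda S_n}$, with $\mathbb Ee^{\lambda S_N}\le e^{\lambda^2N/8}$.

## 3. Sobolev convergence of the Bernstein estimator

Throughout, $n\ge16$, so that $\ln\ln n\ge1$. We write $A_n=C_n-C$ and $\varepsilon_n=\sqrt{\ln\ln n/n}$.

**Lemma 3.1.** *For every $A:\mathbb I^2\to\mathbb R$ and $0<u<1$,*

$$
|\partial_uB_m(A)(u,v)|^2\le\frac m{u(1-u)}\,B_m(A^2)(u,v).\tag{3.1}
$$

*Consequently,*

$$
\|B_m(A)\|_1^4\le c\sum_{i,j=0}^mA\big(\tfrac im,\tfrac jm\big)^4.\tag{3.2}
$$

*Proof.* Differentiate by (2.2) and apply the Cauchy–Schwarz inequality with the weights $P_{i,m}(u)P_{j,m}(v)$. The variance formula in (2.3) gives (3.1). Since $B_m(A^2)^2\le B_m(A^4)$, Hölder's inequality then gives

$$
\|B_m(A)\|_1^4\le\Big(\int_{\mathbb I}\frac{du}{(u(1-u))^{2/3}}\Big)^3\,m^2\iint_{\mathbb I^2}B_m(A^4).
$$

The first integral is finite. By (2.2), the second is $(m+1)^{-2}$ times the sum in (3.2). ∎

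**Lemma 3.2.** *For all $u,v,u',v'\in\mathbb I$,*

$$
|A_n(u,v)-A_n(u',v')|\le|u-u'|+|v-v'|+\tfrac2n.\tag{3.3}
$$

*Moreover, there is a random variable $Z\ge1$ with $\mathbb EZ\le c$ such that*

$$
\iint_{\mathbb I^2}A_n^4\le Z\varepsilon_n^4\qquad\text{for all }n\ge16.\tag{3.4}
$$

*Proof.* When one variable increases by $h$, both $C_n$ and $C$ increase by an amount in $[0,h+1/n]$. This proves (3.3).

Let $S_n(u,v)=\#\{k\le n:U_k\le u,\ V_k\le v\}-nC(u,v)$. One of the sets $I_u$ and $\{k\le n:U_k\le u\}$ contains the other. Hence the size of their symmetric difference is the difference of their sizes, which is at most $|S_n(u,1)|+1$. The same holds in the second variable. Intersecting the sets, we get

$$
n|A_n(u,v)|\le|S_n(u,v)|+|S_n(u,1)|+|S_n(1,v)|+2.\tag{3.5}
$$

For fixed $(u,v)$, the variables $S_n(u,v)$ are centered Bernoulli sums. Put

$$
M(u,v)=\sup_{n\ge16}\frac{|S_n(u,v)|}{n\varepsilon_n}.
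$$

On the block $2^k\le n<2^{k+1}$, $k\ge4$, we have $(n\varepsilon_n)^2\ge2^k\ln(k\ln2)$ and $k\ln2>e$. Hoeffding's inequality on each block gives, for $t\ge2$,

$$
\mathbb P\big(M(u,v)>t\big)\le2\sum_{k\ge4}(k\ln2)^{-t^2}\le2e^{2-t^2}\sum_{k\ge4}(k\ln2)^{-2}.
$$

Thus $\mathbb EM(u,v)^4\le c$ for every $(u,v)\in\mathbb I^2$. By Fubini's theorem,

$$
Z=\iint_{\mathbb I^2}\big(M(u,v)+M(u,1)+M(1,v)+2\big)^4\,du\,dv
$$

satisfies $\mathbb EZ\le c$. Since $n\varepsilon_n\ge1$, (3.5) implies (3.4). ∎

We can now prove the main theorem.

**Theorem 3.3.** *For any copula $C$, there is a random variable $K$ with $\mathbb EK^4\le c$ such that, almost surely,*

$$
\|C_{m,n}-C\|_p\le\|B_m(C)-C\|_p+K\min\Big(1,\frac{m\ln\ln n}n\Big)^{1/(3p)}\tag{3.6}
$$

*for all $n\ge16$, $1\le m\le n$ and $1\le p<\infty$. Also, $\|B_m(C)-C\|_p\to0$ as $m\to\infty$.*

*In particular, for $m\le n$, (1.1) holds almost surely and in mean. Moreover, $\|C_{m,n}-C\|_p\to0$ in both senses whenever $m,n\to\infty$ with $m=o(n/\ln\ln n)$.*

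*Proof.* Write $\delta=m\varepsilon_n^2=m\ln\ln n/n$, and note that $C_{m,n}-B_m(C)=B_m(A_n)$. By (2.1) and (3.3),

$$
|\partial_uB_m(A_n)|\le m\big(\tfrac1m+\tfrac2n\big)\le3.\tag{3.7}
$$

This gives (3.6) for $\delta\ge1$ as long as $K\ge3$.

Suppose that $\delta<1$, and put $h=\delta^{1/3}/m$. Then $1/n\le\delta/m\le h\le1/m$. The squares

$$
Q_{ij}=\big(\tfrac im-h,\tfrac im\big]\times\big(\tfrac jm-h,\tfrac jm\big],\qquad1\le i,j\le m,
$$

are disjoint subsets of $\mathbb I^2$. By (3.3), $|A_n(\frac im,\frac jm)|\le|A_n|+4h$ on $Q_{ij}$. Take fourth powers, average over $Q_{ij}$, and sum over $i,j$. Since $A_n$ vanishes on the axes, (3.2) and (3.4) give

$$
\|B_m(A_n)\|_1^4\le c\Big(\frac1{h^2}\iint_{\mathbb I^2}A_n^4+m^2h^4\Big)\le c\Big(Z\delta^{4/3}+\frac{\delta^{4/3}}{m^2}\Big)\le cZ\delta^{4/3}.
$$

By (3.7), $\|B_m(A_n)\|_p\le3\|B_m(A_n)\|_1^{1/p}$. The triangle inequality now proves (3.6) with $K=cZ^{1/4}$.

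Next, let $x=(u,v)$ be an interior point at which $C$ is differentiable, and let $R$ be $C$ minus its tangent plane at $x$. The function $R$ is bounded and $R(y)=o(|y-x|)$. So for each $\eta>0$ there is an $L$ such that

$$
R(y)^2\le\eta|y-x|^2+L|y-x|^4\qquad\text{for all }y\in\mathbb I^2.
$$

Since $B_m$ fixes affine functions, (3.1) and (2.3) give

$$
|\partial_uB_m(C)(x)-\partial_uC(x)|^2=|\partial_uB_m(R)(x)|^2\le\frac{\eta/2+2L/m}{u(1-u)}.\tag{3.8}
$$

Letting $m\to\infty$ and then $\eta\to0$, we see that $\partial_uB_m(C)\to\partial_uC$ almost everywhere. These functions take values in $\mathbb I$, by (2.1) and the Lipschitz property of $C$. Dominated convergence yields $\|B_m(C)-C\|_p\to0$.

The remaining assertions follow because $K<\infty$ almost surely, $\mathbb EK\le c$, and $\min(1,\delta)^{1/3}\le\delta^{1/4}$. ∎

The theorem applies directly to the measures of complete dependence of [15] and [2], namely

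$$
\zeta_1(C)=3\iint_{\mathbb I^2}|\partial_uC-v|\,du\,dv,\qquad r(C)=6\|C\|_2^2-2.
$$

**Corollary 3.4.** *For any copula $C$, $\zeta_1(C_{m,n})\to\zeta_1(C)$ and $r(C_{m,n})\to r(C)$ almost surely whenever $m,n\to\infty$ with $m=o(n/\ln\ln n)$.*

*Proof.* For $m\le n$, (3.7) gives $|\partial_uC_{m,n}|\le4$. Hence both errors are at most $30\|C_{m,n}-C\|_1$. ∎

The same inequalities remove the iterated logarithm from the rate in mean. They also recover [11, Theorem 3.4].

**Theorem 3.5.** *For any copula $C$, $n\ge16$, $1\le m\le n$ and $1\le p<\infty$,*

$$
\mathbb E\|C_{m,n}-C\|_p\le\|B_m(C)-C\|_p+c\,(m/n)^{1/(2p)}.
$$

*If $C$ is twice differentiable on $(0,1)^2$ with bounded Hessian, then $\|B_m(C)-C\|_1=O(m^{-1/2})$.*

*Proof.* By (3.5) and the fourth moment bound in (2.3), $\mathbb EA_n(u,v)^4\le c/n^2$ at every point. So (3.2) gives $\mathbb E\|B_m(A_n)\|_1^4\le c(m/n)^2$. The first claim follows from (3.7) and Jensen's inequality.

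If the Hessian is bounded, Taylor's formula allows us to take $\eta=0$ in (3.8), with $L$ independent of $x$. Taking square roots and integrating gives $\|B_m(C)-C\|_1\le\pi\sqrt{2L/m}$. ∎

**Remark 3.6.** Some restriction on $m$ is necessary in (1.1). Take $Y_k=X_k$ and the ceiling convention. The smallest observation contributes the term

$$
\tfrac1n\big(1-(1-u)^m\big)\big(1-(1-v)^m\big)
$$

to $C_{m,n}$, and the other terms are nondecreasing in $u$. Hence $\partial_uC_{m,n}\ge\frac mn(1-u)^{m-1}v$, and so $\|C_{m,n}\|_2^2\ge m/(6n^2)$. For $m=n^4$ and $p=2$, the left side of (1.1) grows at least linearly in $n$, while the right side is $o(n)$.
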